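\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{On the local minima of approximated dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logistic regression with dropout is a convex problem, but its regulariser is often replaced by a second order Taylor approximation. We show that this replacement turns almost every linear classifier into a local minimum. Take $n\ge 3d$ Gaussian examples in $\R^d$, arbitrary labels and any dropout rate $\delta\gg(\log d)/d$. Then all but a vanishing fraction of the exponentially many linear dichotomies of the data are realised by local minima of the approximated objective. The condition on $\delta$ is optimal up to the logarithm. Keeping more terms does not help: every approximation of order four or more is unbounded below.
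\end{abstract}

\section{Introduction}
\citet{wager_etal2013} explain dropout in logistic regression by expanding its regulariser to second order, which produces an adaptive $L_2$ penalty. They also train with this penalty in place of dropout. They note that it is not convex, and report no major difficulty with local optima. \citet{schluter2019} objects that the underlying Taylor series has a finite radius of convergence, which dropout perturbations can exceed. She asks for which variations of dropout the approximation could be valid.

Divergence by itself leaves room for a defence of the approximation. A truncated divergent series can be useful, particularly when the noise is small, and an inaccurate objective may still have its minima in the right places. One might therefore expect trouble only for contrived data or heavy noise. In this paper we show that the objection can be taken much further. Spurious local minima appear on generic data, at vanishing dropout rates, and however large the sample is.

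\paragraph{Our main result.} The hyperplanes orthogonal to the $n$ training examples cut the parameter space $\R^d$ into \emph{cells}, one for each way of classifying the examples linearly. There are more than $(n/d)^{d-1}$ cells, and the exact dropout objective has a local minimum in at most one of them. For standard Gaussian features with $n\ge3d$ and $d\to\infty$, we prove the following.
\begin{quote}
\begin{enumerate}
\item If $\delta d/\log d\to\infty$, then, whatever the labels, the second order objective has a local minimum in a fraction $1-o(1)$ of the cells (Theorem~\ref{th:main}).
\item If $\delta d\to0$, $n/d\to\infty$ and the labelled examples are i.i.d., then this fraction is $o(1)$ (Theorem~\ref{th:converse}).
\item For every $\delta$, each objective of order $k\ge4$ is unbounded below on every cell (Theorem~\ref{th:higher}).
\end{enumerate}
\end{quote}
The quantity $\delta d$ is the expected number of features dropped from an example. So the transition occurs between a constant and a logarithmic number of dropped features.

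\paragraph{Organisation of this paper.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:context} reviews earlier work and defines the approximations, and Section~\ref{sec:higher} deals with those of order above two. Section~\ref{sec:cell} describes the shape of a randomly chosen cell. Section~\ref{sec:main} uses this description to prove the main result and its converse.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d\ge3$ and $n\ge3d$. The examples $x_1,\dots,x_n\in\R^d$ are independent standard Gaussian vectors, and form the rows of a matrix $X$. The labels are $y_i\in\{-1,1\}$. Unmarked norms are Euclidean or operator norms, and $c,C$ denote positive absolute constants that may change between occurrences.

With $A(z)=\log(1+e^z)$, the negative log likelihood is $L(\beta)=\sum_iA(-y_ix_i\cdot\beta)$. The function $A''$ is even, and
\[0<A''(z)\le\min\{\tfrac14,e^{-|z|}\},\qquad A'''(z)=-\tanh(z/2)A''(z),\qquad A^{(4)}=A''(1-6A'').\]
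Dropout at rate $\delta\in(0,1)$ replaces $x_i$ by $\tilde x_i$. Each coordinate is independently set to $0$ with probability $\delta$, and is otherwise divided by $1-\delta$.

\paragraph{Cells.} For $s\in\{-1,1\}^n$, the set $\{\beta:s_ix_i\cdot\beta>0\text{ for all }i\}$ is called a cell if it is nonempty. When every $d$ of the examples are linearly independent, as is almost surely the case, Schl\"afli's formula \citep[see][]{cover1965} gives the number of cells:
\begin{equation}\label{eq:N}
N=2\sum_{p=0}^{d-1}\binom{n-1}{p}\ \ge\ 2(n/d)^{d-1}.
\end{equation}
Given a cell, let $U$ be the set of unit vectors in its closure, and let $D$ be the diameter of $U$. The \emph{margin} of the cell and its \emph{width} along example $i$ are
\[h=\max_{u\in U}\min_i s_ix_i\cdot u,\qquad w_i=\max_{v\in U}s_ix_i\cdot v.\]

\paragraph{Gaussian estimates.} We use two standard facts. First, a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Second, let $V$ be a compact subset of the unit ball of $\R^n$, and let $W=\E\max_{z\in V}g\cdot z$ for a standard Gaussian $g$. The Chevet--Gordon inequalities \citep{gordon1985} state that
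\[W-\sqrt d\le\E\min_{\|v\|=1}\max_{z\in V}z^\top Xv\le\E\max_{\|v\|=1}\max_{z\in V}z^\top Xv\le W+\sqrt d.\]
In particular $\E\|X\|\le1.6\sqrt n$ and $\E\min_{\|v\|=1}\|Xv\|_1\ge n\sqrt{2/\pi}-\sqrt{nd}\ge0.22n$. Hence, with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:event}
\|X\|\le2\sqrt n,\qquad\min_{\|v\|=1}\|Xv\|_1\ge\frac n{10},\qquad\max_l\sum_ix_{il}^2\le2n.
\end{equation}
On this event, $\|\nabla L\|\le2n$ everywhere.

\section{Truncated noise regularisers}\label{sec:context}
The second order treatment of noise injection was developed by \citet{bishop95} and applied to dropout by \citet{wager_etal2013}. Related explicit regularisers have since been used in place of dropout in deep networks \citep{wei2020}. \citet{helmbold2015} show that the exact logistic penalty can behave very differently from its quadratic approximation, and they characterise when the exact objective has a unique minimiser. \citet{mianjy2018} rule out spurious local minima for shallow linear networks with squared loss and small dropout rates.

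Exponentially many local minima are known for other single neuron objectives. \citet{auer1995} obtain them for a logistic neuron with squared loss, on specially constructed data. \citet{maillard2020} study the number of critical points of generalised linear models on a sphere by the Kac--Rice method. In the other direction, \citet{mei2018} show under regularity conditions that, on a bounded ball, an empirical landscape inherits the critical point structure of its population counterpart. We know of no earlier lower bound on the number of local minima of approximated dropout.

Since $A(-z)=A(z)-z$ and $\E\tilde x_i=x_i$, the expected loss under dropout is
\[J(\beta)=\sum_i\E A(-y_i\tilde x_i\cdot\beta)=L(\beta)+\sum_i\big(\E A(\tilde x_i\cdot\beta)-A(x_i\cdot\beta)\big),\]
where expectations are over the noise only. This function is strictly convex, because $X$ has rank $d$. Its approximation of order $k$ is
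\[J_k(\beta)=L(\beta)+\sum_i\sum_{\nu=2}^k\frac{A^{(\nu)}(x_i\cdot\beta)}{\nu!}\,\mu_{i\nu}(\beta),\qquad\mu_{i\nu}(\beta)=\E\big[(\tilde x_i\cdot\beta-x_i\cdot\beta)^\nu\big].\]
None of our arguments depends on whether the full series converges.\footnote{\citet{schluter2019} gives the radius of convergence as $2\pi$. The singularities of $A$ are the odd multiples of $\mathrm{i}\pi$, so the radius about a real point $z$ is in fact $\sqrt{z^2+\pi^2}$. Her conclusion that the series can diverge is unaffected.}

\paragraph{The quadratic approximation.} Put $\lambda=\delta/(1-\delta)$ and $\langle u,v\rangle_i=\sum_lx_{il}^2u_lv_l$. Almost surely this is an inner product, and we write $|v|_i$ for its norm. On the event (\ref{eq:event}), $\sum_i|v|_i^2\le2n\|v\|^2$. We have
\[J_2=L+R_2,\qquad R_2(\beta)=\frac\lambda2\sum_iA''(x_i\cdot\beta)\,|\beta|_i^2.\]
For $\beta$ in the cell with signs $s$, write $m_i=s_ix_i\cdot\beta>0$. Differentiation gives
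\begin{equation}\label{eq:grad}
\nabla R_2(\beta)\cdot v=\lambda\sum_iA''(m_i)\langle\beta,v\rangle_i-\sum_if_i\,s_ix_i\cdot v,
\qquad f_i=\frac\lambda2|\beta|_i^2A''(m_i)\tanh\frac{m_i}2\ge0.
\end{equation}
Thus each hyperplane repels $\beta$ with a force $f_i$. Near the hyperplane this force is quadratic in $\|\beta\|$, whereas $\nabla L$ is bounded. The hyperplanes of a thin enough cell can therefore hold $\beta$ in place while the loss pulls it towards the origin. We will show that almost every cell is thin enough, and that no single hyperplane has to carry too much of the load.

\section{Approximations of order above two}\label{sec:higher}
We first show that only the quadratic approximation gives a meaningful minimisation problem.

\begin{theorem}\label{th:higher}
Almost surely, the following holds for all labels and all $\delta\in(0,1)$. For $k\ge4$, $J_k$ is unbounded below on every cell. If $\delta=\frac12$ then $J_3=J_2$, and otherwise $J_3$ is unbounded below on $\R^d$.
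\end{theorem}
\begin{proof}
For $\nu\ge2$, $A^{(\nu)}$ decays exponentially at $\pm\infty$. For $\nu\ge4$ it takes both signs on each of $(0,\infty)$ and $(-\infty,0)$. Indeed, this holds for $A^{(4)}=A''(1-6A'')$, and a function on a half-line that takes both signs and vanishes at infinity cannot be monotone.

Let $k\ge4$. Choose $v$ in the relative interior of a facet of the cell, so that $x_i\cdot v=0$ for one $i$ and $s_jx_j\cdot v>0$ for $j\ne i$. If $s_iz>0$, the point $\beta=zx_i/\|x_i\|^2+rv$ lies in the cell for large $r$. As $r\to\infty$, we have $L(\beta)=O(r)$, and the penalty terms with $j\ne i$ tend to $0$. What remains is
\[\sum_{\nu=2}^kA^{(\nu)}(z)\,\mu_{i\nu}(\beta)/\nu!,\]
a polynomial in $r$ whose coefficient of $r^k$ is $A^{(k)}(z)\mu_{ik}(v)/k!$. If $\mu_{ik}(v)\neq0$, we choose $z$ to make this negative.

Otherwise $k$ is odd, since the even moments are positive. The coefficient of $r^{k-1}$ then has the form $c_1A^{(k-1)}(z)+c_2zA^{(k)}(z)$ with $c_1>0$. At a point where $A^{(k-1)}$ attains its negative minimum over $\{s_iz\ge0\}$, we have $zA^{(k)}(z)=0$. The coefficient is therefore negative there, and at nearby points with $s_iz>0$. In both cases $J_k(\beta)\to-\infty$.

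Finally, $\mu_{i3}(v)=\delta(2\delta-1)(1-\delta)^{-2}\sum_l(x_{il}v_l)^3$, which vanishes if $\delta=\frac12$. Otherwise it is nonzero when $(x_{il}v_l)_l=(2,-1,-1,0,\dots,0)$, and hence for generic $v\perp x_i$. The same argument applies, with $z\in\R$ chosen so that $A'''(z)\mu_{i3}(v)<0$.
\end{proof}

\section{The shape of a random cell}\label{sec:cell}
From now on, probabilities refer to drawing the data and then choosing one of the $N$ cells uniformly. The probability of a property is thus the expected fraction of cells that have it. This random cone was introduced by \citet{coverefron1967}; see also \citet{hug2016}. We begin with a classical fact about least squares.

\begin{lemma}\label{lem:reg}
Let $0\le p<d$, and let $Y\in\R^{p\times d}$ and $x\in\R^d$ have independent standard Gaussian entries. Write $x=Y^\top b+\rho$ with $Y\rho=0$. Then $\|\rho\|\sim\chi_{d-p}$ is independent of $b$. Moreover $b\sim g/\chi_{d-p+1}$, where $g$ is standard Gaussian in $\R^p$ and independent of the denominator.
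\end{lemma}
\begin{proof}
Given $Y$, the variables $\|\rho\|\sim\chi_{d-p}$ and $b\sim\mathcal N(0,(YY^\top)^{-1})$ are independent. The reciprocal of $((YY^\top)^{-1})_{11}$ is the squared distance of the first row from the span of the others, and has law $\chi^2_{d-p+1}$. So $b$ and $g/\chi_{d-p+1}$ have the same first marginal. Both laws are rotation invariant, so they agree.
\end{proof}

\paragraph{The margin.} The next lemma shows that the margin is of order $1/n$, uniformly in $d$. It is an analogue of the exponential law of \citet{miles1964} for the inradius of a typical cell of a Poisson line tessellation.

\begin{lemma}\label{lem:thin}
The margin $h$ has a density bounded by $n(1+t)e^{-nt/4}$. Consequently $\Prob(nh>H)\le Ce^{-H/5}$ for $H\ge0$, and $\Prob(nh\le H)\le2H$ for $0\le H\le1$.
\end{lemma}
\begin{proof}
Let $u$ attain the margin. Then $hu$ is the point of $\mathrm{conv}\{s_ix_i\}$ nearest the origin. By Carath\'eodory's theorem, it is a convex combination, with positive weights, of $p\le d$ signed examples lying on the hyperplane $\{z:z\cdot u=h\}$. It is also the point of their affine hull nearest the origin. These signed examples therefore determine the cell, and all other examples satisfy $|x_j\cdot u|\ge h$.

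Let $G$ be a $p\times d$ standard Gaussian matrix. Let $G^\top\alpha$, with $\sum_i\alpha_i=1$, be the point nearest the origin in the affine hull of its rows, and put $h_p=\|G^\top\alpha\|$. Write $q(t)=\Prob(|g_1|\ge t)$ for a standard Gaussian $g_1$. For every Borel set $B$, the preceding paragraph gives
\begin{equation}\label{eq:count}
N\,\Prob(h\in B)\le\sum_{p=1}^d\binom np2^p\,\E\big[\mathbf 1\{\alpha>0,\ h_p\in B\}\,q(h_p)^{n-p}\big].
\end{equation}

Put $\nu=d-p+1$ and $e_0=(1,\dots,1)/\sqrt p$, and let the columns of $Q$ be an orthonormal basis of $e_0^\perp$. Apply Lemma~\ref{lem:reg} to $x=G^\top e_0$ and $Y=Q^\top G$, for which $\sqrt p\,\alpha=e_0-Qb$. It shows that $\sqrt p\,h_p\sim\chi_\nu$ is independent of $\alpha$, and that the direction of $\alpha$ is distributed as that of $\chi_{\nu+1}e_0+Qg$. The last vector has density $2(e_0\cdot z)_+^\nu/\E|g_1|^\nu$ with respect to the law of a standard Gaussian $z\in\R^p$. Hence
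\[\Prob(\alpha>0)=2^{1-p}p^{-\nu/2}\,\E\|z\|_1^\nu\,/\,\E|g_1|^\nu.\]
The density of $h_p$ is $p^{\nu/2}t^{\nu-1}e^{-pt^2/2}/(2^{\nu/2-1}\Gamma(\nu/2))$. By the duplication formula, $2^{\nu/2-1}\Gamma(\nu/2)\,\E|g_1|^\nu=(\nu-1)!$. So (\ref{eq:count}) bounds the density of $h$ by
\begin{equation}\label{eq:density}
\frac2N\sum_{p=1}^d\binom np\frac{t^{\nu-1}\E\|z\|_1^\nu}{(\nu-1)!}\,e^{-pt^2/2}q(t)^{n-p}.
\end{equation}

Let $\phi(t)=\E e^{t|g_1|}=e^{t^2/2}(2-q(t))$. Then $\phi\le e^{t^2/2}/q$ and $\phi'=t\phi+\sqrt{2/\pi}\le(1+t)\phi$. Therefore
\[\frac{t^{\nu-1}\E\|z\|_1^\nu}{(\nu-1)!}\le\E\big[\|z\|_1e^{t\|z\|_1}\big]=p\,\phi^{p-1}\phi'\le p(1+t)e^{pt^2/2}q(t)^{-p}.\]
By (\ref{eq:N}), $2\sum_{p=1}^dp\binom np=nN$, so (\ref{eq:density}) is at most $n(1+t)q(t)^{n-2d}$. Log-concavity of $q$ gives $q(t)\le e^{-t\sqrt{2/\pi}}$, and $n-2d\ge n/3$ completes the proof.
\end{proof}

\paragraph{Sampling a cell.} We index the cells by the face onto which a given example projects. This device is known in the theory of arrangements; compare \citet{kabluchko2023}, who projects a generic point.

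\begin{lemma}\label{lem:sample}
Fix $i$. For $T\subseteq[n]\setminus\{i\}$ with $|T|<d$, write
\[x_i=\sum_{j\in T}b_jx_j+wv,\qquad w>0,\quad\|v\|=1,\quad v\perp x_j\ \ (j\in T).\]
Set $s_j=-\sign b_j$ for $j\in T$, and $s_j=\sign(x_j\cdot v)$ for $j\notin T$. Almost surely, $T\mapsto s$ is a bijection onto the cells with $s_i=1$. For the cell corresponding to $T$,
\[v\in U,\qquad w_i=w\ge h\|b\|_1.\]
\end{lemma}
\begin{proof}
All the signs are almost surely nonzero. The $x_j$ with $j\in T$ are linearly independent, so arbitrarily small perturbations of $v$ have sign pattern $s$. Thus $s$ defines a cell and $v\in U$.

The vector $x_i-wv=-\sum_{j\in T}|b_j|s_jx_j$ lies in the polar cone of the cell and is orthogonal to $v$. So $wv$ is the Euclidean projection of $x_i$ onto the closed cell, and $w_i=w$. In particular the cell determines $v$, and hence $T=\{j:x_j\cdot v=0\}$. The map is injective, and by (\ref{eq:N}) both sets have $N/2$ elements. Finally, if $u$ attains the margin, then
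\[w\ge wv\cdot u=x_i\cdot u+\sum_{j\in T}|b_j|s_jx_j\cdot u\ge h\|b\|_1.\qedhere\]
\end{proof}

We may therefore generate the random cell by drawing $T$ uniformly, independently of the data, and then multiplying $s$ and $v$ by a random sign. Condition on $T$, on this sign and on the examples indexed by $T\cup\{i\}$. The remaining examples, which we call \emph{fresh}, number at least $2n/3$ and satisfy
\begin{equation}\label{eq:fresh}
s_jx_j=a_jv+z_j.
\end{equation}
Here $a_j\sim|\mathcal N(0,1)|$, the vector $z_j$ is standard Gaussian in $v^\perp$, and all these variables are independent.

\paragraph{Diameter and widths.} Part (b) of the next lemma says that $U$ consists of incompressible vectors, in the sense of \citet{rudelson2008}.

\begin{lemma}\label{lem:shape}
There are absolute constants $C_1\ge1$ and $\varepsilon>0$ such that, with probability at least $1-Ce^{-cd}$,
\begin{enumerate}
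\item[(a)] $D\le C_1d/n$;
\item[(b)] $\sum_{l\notin I}u_l^2\ge40^{-2}$ for every $u\in U$ and every $I\subseteq[d]$ with $|I|\le\varepsilon d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each event used below fails with probability at most $Ce^{-cd}$.

(a) Put $t=10^4d/n$. We may assume $t\le1$, since $D\le2$. Use (\ref{eq:fresh}) with $i=1$. The expected number of fresh $j$ with $a_j\le t$ is at least $3200d$, so we can select $p=1600d$ of them by looking only at the $a_j$. For the selected indices, $\|\sum z_j\|\le2\sqrt{pd}=p/20$. Also $\sum|z_j\cdot\zeta|\ge p/10$ for all unit $\zeta\perp v$, as in (\ref{eq:event}). Hence $\sum(-z_j\cdot\zeta)_+\ge p/40$, and some selected $j$ has $z_j\cdot\zeta\le-1/40$.

If $v\cos\theta+\zeta\sin\theta\in U$ with $\theta\in[0,\pi]$, this $j$ gives $a_j\cos\theta\ge(\sin\theta)/40$. Thus $\cos\theta>0$ and $\theta\le\tan\theta\le40t$. It follows that $D\le80t$.

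(b) By rotation invariance, $\bar u=X^\top s/\|X^\top s\|$ is uniform on the sphere. On the event (\ref{eq:event}), every $u\in U$ satisfies $\bar u\cdot u=\|Xu\|_1/\|X^\top s\|\ge1/20$. There are at most $(e/\varepsilon)^{\varepsilon d}$ sets $I$. For small $\varepsilon$, concentration on the sphere and a union bound give $\|\bar u_I\|\le1/40$ for all of them. Then $\|u_{[d]\setminus I}\|\ge\bar u\cdot u-\|\bar u_I\|\ge1/40$.
\end{proof}

Fix $\eta>0$ with $\Prob(|g_1|\le\eta)\le\varepsilon/2$. Call example $i$ \emph{regular} if $\|x_i\|\le d$ and at most $\varepsilon d$ of its coordinates lie in $[-\eta,\eta]$. Call it \emph{near} if $w_i\le C_1(1+\|x_i\|)d/n$. Trivially $w_i\ge h$. The next lemma gains a factor of almost $d$ for near examples, and this gain is what lets us reach dropout rates close to $1/d$.

\begin{lemma}\label{lem:width}
Let $M\ge1$. With probability at least $1-Cd^2(e^{-M^2/8}+e^{-cd})$, every near example $i$ is regular and satisfies $w_i\ge hd/(4M)$.
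\end{lemma}
\begin{proof}
Fix $i$ and generate the cell by Lemma~\ref{lem:sample}. Given $x_i$ and $T$, the width $w_i$ is the length of the projection of $x_i$ onto a uniformly random subspace of dimension at least one. So $\Prob(w_i\le t\mid x_i)\le C\sqrt d\,t/\|x_i\|$, and
\[\Prob(i\text{ is near}\mid x_i)\le C(1+\|x_i\|^{-1})\,d^{3/2}/n.\]
An example is irregular with probability at most $Ce^{-cd}$, and $\E\|x_i\|^{-2}\le1$. By the Cauchy--Schwarz inequality, $i$ is near and irregular with probability at most $Cd^2e^{-cd}/n$.

If $i$ is near and regular, then $w_i\le2C_1d^2/n$. Given $T$, Lemma~\ref{lem:reg} shows that this inequality has probability at most $Cd^2/n$ and is independent of $b\sim g/\chi_{d-|T|+1}$. Since $\binom{n-1}{p-1}\le\frac12\binom{n-1}p$ for $p<d$, we have $\Prob(|T|=d-1-t)\le2^{-t}$. Consequently $\Prob(\|g\|_1<d/4)\le Ce^{-cd}$, and
\[\E\exp(\chi^2_{d-|T|+1}/8)\le\sum_{t\ge0}2^{-t}(4/3)^{(t+2)/2}\le C.\]
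So $\Prob(\|b\|_1<d/(4M))\le C(e^{-M^2/8}+e^{-cd})$. As $w_i\ge h\|b\|_1$, the conclusion fails at $i$ with probability at most $Cd^2(e^{-M^2/8}+e^{-cd})/n$. Now sum over $i$.
\end{proof}

\section{The local minima of the quadratic approximation}\label{sec:main}
Let $\Phi$ be the fraction of cells that contain a local minimum of $J_2$, minimised over all labellings $y\in\{-1,1\}^n$.

\begin{theorem}\label{th:main}
For all $d\ge3$, $n\ge3d$ and $\delta\in(0,1)$,
\[\E[1-\Phi]\le C\exp\Big(-c\min\Big\{\sqrt{\delta d},\ \frac{\delta d}{\log d}\Big\}\Big).\]
\end{theorem}
Thus, if $\delta d/\log d\to\infty$, then with high probability $J_2$ has at least $(1-o(1))N$ local minima for every labelling. Cells come in opposite pairs, so at least $(\frac12-o(1))N$ of these minima misclassify half or more of the training set.

\begin{proof}
For a small absolute constant $c_0\le1$, put
\[H=c_0\min\{\sqrt{\delta d},\ \delta d/\log d\},\qquad M^2=8(H+2\log d).\]
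Then $H\le\sqrt d$ and $HM^2\le24c_0\delta d$. With probability at least $1-Ce^{-cH}$, we have (\ref{eq:event}), the bound $h\le H/n$ from Lemma~\ref{lem:thin}, and the conclusions of Lemmas~\ref{lem:shape} and~\ref{lem:width}. These properties do not involve the labels. For any labelling, at most one cell has $s=y$, and $1/N\le Ce^{-cH}$. It therefore suffices to find a local minimum in a cell that has these properties and has $s\ne y$.

We minimise $J_2$ over the nonempty closed set
\[K=\{\beta:s_ix_i\cdot\beta\ge4\text{ for all }i\},\]
which lies inside the cell. Choose $j$ with $s_j\ne y_j$. On $K$ we have $J_2(\beta)\ge m_j+\frac\lambda2A''(m_j)|\beta|_j^2$. An upper bound on $J_2$ thus bounds $m_j$, and then $|\beta|_j$. Hence a minimiser $\beta$ exists. We show that it is interior to $K$.

Put $r=\|\beta\|$ and $\hat\beta=\beta/r$. By the definition of the margin, $rh\ge4$. For $v\in U$, the ray from $\beta$ in direction $v$ stays in $K$, so
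\begin{equation}\label{eq:opt}
\nabla J_2(\beta)\cdot v\ge0\qquad(v\in U).
\end{equation}
First take $v=\hat\beta$. Since $(m/2)\tanh(m/2)\ge3/2$ for $m\ge4$, Equation (\ref{eq:grad}) gives $\nabla R_2(\beta)\cdot\beta\le-R_2(\beta)$. Therefore
\begin{equation}\label{eq:pen}
R_2(\beta)\le\nabla L(\beta)\cdot\beta\le2nr.
\end{equation}

Now suppose that $m_i=4$ for some $i$. Then $s_ix_i\cdot\hat\beta=4/r\le h\le d/n$. So $w_i\le d/n+\|x_i\|D$, and $i$ is near. By Lemma~\ref{lem:width} it is regular, and Lemma~\ref{lem:shape}(b) gives $|\beta|_i\ge\eta r/40$. Hence $f_i\ge c\lambda r^2$. Using $w_i\ge hd/(4M)$ and $rh\ge4$, we obtain
\begin{equation}\label{eq:lower}
f_iw_i\ge c\lambda rd/M.
\end{equation}

Next apply (\ref{eq:opt}) to a vector $v\in U$ with $s_ix_i\cdot v=w_i$. All the terms $f_js_jx_j\cdot v$ in (\ref{eq:grad}) are nonnegative, so we may discard those with $j\ne i$. Writing $v=\hat\beta+(v-\hat\beta)$, and using the Cauchy--Schwarz inequality and (\ref{eq:pen}), we get
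\begin{align*}
f_iw_i&\le2n+\frac{2R_2(\beta)}r+\lambda\sum_jA''(m_j)\langle\beta,v-\hat\beta\rangle_j\\
&\le6n+\sqrt{2R_2(\beta)}\,\Big(\frac\lambda4\sum_j|v-\hat\beta|_j^2\Big)^{1/2}
\ \le\ 6n+nD\sqrt{2\lambda r}.
\end{align*}
Compare this with (\ref{eq:lower}) and divide by $\lambda rd/M$. Since $nD\le C_1d$ and $\lambda r\ge4\delta n/H$, the result is
\begin{equation}\label{eq:final}
c\le\frac{HM}{\delta d}+\Big(\frac{HM^2}{\delta n}\Big)^{1/2},
\end{equation}
where $c$ does not depend on $c_0$. The right side is at most $24c_0+\sqrt{24c_0}$, a contradiction when $c_0$ is small.

So every minimiser over $K$ is interior to $K$, and is a local minimum of $J_2$ on $\R^d$.
\end{proof}

The proof shows that $J_2$ is strictly larger on the boundary of $K$ than at the minimiser. Every path from the minimiser out of its cell must therefore go uphill. When $n\ge d\sqrt{\log d}$, letting $H\to\infty$ slowly in (\ref{eq:final}) shows that $\delta d/\sqrt{\log d}\to\infty$ already suffices for $\E\Phi\to1$.

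\paragraph{Additive noise.} For additive noise of variance $\delta\in(0,1)$ in each coordinate, the quadratic approximation has $\lambda=\delta$ and $|\beta|_i=\|\beta\|$. The proof of Theorem~\ref{th:main} applies unchanged.

\paragraph{Smaller dropout rates.} We now show that the phenomenon disappears below the rate $1/d$.

\begin{theorem}\label{th:converse}
Let the pairs $(x_i,y_i)$ be i.i.d., with any conditional law for the label. If $d\to\infty$, $n/d\to\infty$ and $\delta d\to0$, then the expected fraction of cells that contain a stationary point of $J_2$ tends to $0$.
\end{theorem}
\begin{proof}
We intersect finitely many events of probability $1-o(1)$. These include (\ref{eq:event}), the event $D\le C_1d/n$ of Lemma~\ref{lem:shape}, and the event $nh\ge\sqrt{\lambda d}$ from Lemma~\ref{lem:thin}. Generate the cell by Lemma~\ref{lem:sample} with $i=1$, and let $v$ be the unit vector obtained there.

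\emph{Step 1: few examples contribute to the penalty.} We claim that
\begin{equation}\label{eq:few}
\sum_j|u'|_j^2\,e^{-r|x_j\cdot u|/4}\le C(d+n/r)\qquad\text{for all }u,u'\in U\text{ and }r>0.
\end{equation}
Since $\sum_j|u'-v|_j^2\le2nD^2\le Cd$, it suffices to treat $u'=v$. The indices in $T\cup\{1\}$ contribute at most $\max_l\sum_{j\in T\cup\{1\}}x_{jl}^2$, which is at most $2d$ with probability $1-o(1)$.

For the fresh indices we use (\ref{eq:fresh}). Let $\omega$ be the least element of $\{2^td/n:t=0,1,\dots\}$ with $\omega\ge1/r$, so that $n\omega\le d+2n/r$. Write $u=v\cos\theta+\zeta\sin\theta$ with $\zeta\perp v$ a unit vector, $\cos\theta\ge\frac12$ and $0\le\sin\theta\le C_1\omega$. Then $a_j/2\le|x_j\cdot u|+C_1\omega|z_j\cdot\zeta|$. Putting $\psi_j=(1+a_j/\omega)^{-3/2}$, we deduce
\[e^{-r|x_j\cdot u|/4}\le C(1+|x_j\cdot u|/\omega)^{-3/2}\le C\psi_j(1+|z_j\cdot\zeta|)^{3/2}.\]
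By Young's inequality with exponents $4$ and $4/3$, the fresh indices contribute at most
\[C\sum_j\psi_j(1+|v|_j^8)+C\Big\|\sum_j\psi_jz_jz_j^\top\Big\|.\]

Jensen's inequality gives $\E[\,|v|_j^{16}\mid a_j]\le C(1+a_j^{16})$. The product of $1+a^{16}$ with the Gaussian density is bounded, and $\int_0^\infty(1+a/\omega)^{-3/2}\,da=2\omega$. So the independent terms of the first sum have first and second moments at most $C\omega$. By Chebyshev's inequality, that sum is at most $Cn\omega$, except with probability $C/(n\omega)$. Given the $a_j$, the Gaussian estimates of Section~\ref{sec:prelim} yield
\[\Big\|\sum_j\psi_jz_jz_j^\top\Big\|^{1/2}\le\Big(\sum_j\psi_j\Big)^{1/2}+\sqrt d+\sqrt{n\omega},\]
except with probability $e^{-n\omega/2}$. The failure probabilities sum over $\omega$ to $O(1/d)$. This proves (\ref{eq:few}).

\emph{Step 2: small weights.} Let $\|\beta\|\le20$ and let $u$ be any unit vector. By (\ref{eq:event}), at most $n/1600$ examples have $|x_j\cdot\beta|>1600$, and they contribute at most $n/20$ to $\|Xu\|_1$. The others therefore satisfy $\sum(x_j\cdot u)^2\ge n/400$. Hence $u^\top\nabla^2L(\beta)u\ge cn$.

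On the other hand, $A''$, $A'''$ and $A^{(4)}$ are bounded, so
\[|u^\top\nabla^2R_2(\beta)u|\le C\lambda\sum_j\big(|\beta|_j^2\|x_j\|^2+|u|_j^2\big)\le C\lambda\Big(n+\max_l\sum_jx_{jl}^2\|x_j\|^2\Big).\]
Each sum in the maximum has mean $n(d+2)$ and variance at most $Cnd^2$. So the maximum is at most $3nd$ with probability $1-O(d/n)$. As $\lambda d\to0$, the function $J_2$ is strictly convex on this ball and has at most one stationary point there. The random cell contains that point with probability at most $1/N$.

\emph{Step 3: large weights.} The fixed vector $\bar x=\E[y_1x_1]$ has norm at most $1$, and $\E\|X^\top y-n\bar x\|^2\le nd$. Since $v$ is uniform on the sphere, $\bar x\cdot v\to0$ in probability. Together with $D\to0$, this gives $\sup_{u\in U}y^\top Xu\le n/100$ with probability $1-o(1)$.

Let $\beta$ lie in the cell, with $r=\|\beta\|\ge20$. Since $m\tanh(m/2)\ge m-1$,
\[\nabla L(\beta)\cdot\beta=\frac12\sum_jm_j\tanh\frac{m_j}2-\frac12y^\top X\beta\ge\frac12\Big(\frac{nr}{10}-n-\frac{nr}{100}\Big)\ge\frac{nr}{50}.\]
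Let $u$ attain the margin. Put $\tau=0$ if $rh\le1$, and $\tau=\frac1{200}\sqrt{r/h}$ otherwise. Then $\tau\le r/200$, so $\nabla L(\beta)\cdot(\beta-\tau u)\ge nr/100$.

For the penalty, we use the three inequalities
\[\langle\beta,\beta-\tau u\rangle_j\ge-\tfrac14\tau^2|u|_j^2,\qquad s_jx_j\cdot u\ge h,\qquad(m-\tau h)_+e^{-m}\le e^{-\tau h/4}e^{-m/4}.\]
With (\ref{eq:grad}) and (\ref{eq:few}), they give
\[\nabla R_2(\beta)\cdot(\beta-\tau u)\ge-C\lambda\big(\tau^2+r^2e^{-\tau h/4}\big)(d+n/r)\ge-C\lambda r(d/h+n).\]
The last step is immediate if $rh\le1$. If $rh>1$, it follows from $\tau^2+r^2e^{-\tau h/4}\le Cr/h$ and $n/r\le nh$. Since $nh\ge\sqrt{\lambda d}$, we conclude that eventually
\[\nabla J_2(\beta)\cdot(\beta-\tau u)\ge nr\big(\tfrac1{100}-C\sqrt{\lambda d}-C\lambda\big)>0.\]
So the cell contains no stationary point of norm $20$ or more.
\end{proof}

\section{Concluding remarks}
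On Gaussian data, truncating the dropout regulariser replaces a strictly convex objective by one that is either unbounded below or has a local minimum for almost every linear classifier. At second order, lowering the dropout rate avoids this only once the number of dropped features per example is at most logarithmic in $d$.

The minima we construct have norm at least $4/h$, which is typically of order $n$. We do not claim that descent from the origin reaches them, so our results are compatible with the good behaviour reported by \citet{wager_etal2013}. They do show that, in our setting, any proof of such behaviour must use the initialisation, the algorithm or a constraint on the weights. We leave open the logarithmic gap between Theorems~\ref{th:main} and~\ref{th:converse}, and the converse when $n/d$ is bounded.

\end{document}
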